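# EFFICIENT ROOT-$n$ BANDWIDTH SELECTION WITH TRUNCATED AND CENSORED DATA, AND HOW MUCH TRUNCATION IT TOLERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the bandwidth that minimizes the exact weighted MISE of the product-limit kernel density estimator under left truncation and right censoring. The weight is smooth, and the probability of being at risk is bounded away from zero on an interval around its support. The truncation and censoring times may be dependent, and their law need not be smooth. For densities of Sobolev smoothness above $17/4$ on that interval, a plug-in selector has relative rate $n^{-1/2}$ and a centred normal limit with the least possible variance, provided that $\tau_n=o(n^{-9/10})$. Here $\tau_n$ is an integrated reciprocal size of the risk sets to the left of the interval. The condition is also necessary for this limit, unless a certain integral of the density vanishes. For smoothness $9/4<s\le5$ and truncation index $\gamma\ge2/5$, the minimax relative rate is $n^{-\rho}$, where $\rho=\min\{1/2,\ 4(s-2)/(4s+1),\ \gamma-2/5\}$.

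*Key words and phrases*: LTRC model, kernel estimator, plug-in bandwidth, information bound, minimax rate.

## 1. Introduction

A follow-up study rarely sees its subjects from beginning to end. Those who fail before recruitment never enter the sample (left truncation), and those who leave before failing supply only a lower bound for their lifetime (right censoring). Under truncation very few subjects may be observed at the earliest ages, and what happens to them is carried forward to the whole estimated survival curve. We shall see that this also moves the optimal amount of smoothing, even far from those ages.

Let the lifetime $X$ have distribution function $F=1-\bar F$, density $f$, hazard rate $\lambda$ and cumulative hazard $\Lambda$. It is independent of the pair $(T,U)$ of truncation and censoring times, where $U=\infty$ is allowed. Put $Y=X\wedge U$ and $\delta=I(X\le U)$. In the left truncation and right censoring (LTRC) model, the data $O_i=(Y_i,T_i,\delta_i)$, $i\le n$, are drawn independently from the law of $(Y,T,\delta)$ given $T\le Y$. The symbols $P$ and $E$ refer to this conditional law. Let

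$$C(x)=P(T\le x\le Y),\qquad C_n(x)=n^{-1}\sum_i I(T_i\le x\le Y_i).$$

The product-limit estimator of Tsai *et al.* (1987) and the associated kernel estimator are

$$1-\hat F_n(x)=\prod_{Y_i\le x}\Big(1-\frac1{nC_n(Y_i)}\Big)^{\delta_i},\qquad \hat f_h(x)=\int K_h(x-u)\,d\hat F_n(u),$$

where $K_h=h^{-1}K(\cdot/h)$. For a weight function $\omega$, our target is the minimizer $h_{MISE}$ of

$$MISE(h)=E\int(\hat f_h-f)^2\omega .$$

Sánchez-Sellero, González-Manteiga and Cao (1999, Theorem 2.4) obtained an asymptotically normal plug-in selector with relative error of order $n^{-5/14}$. They assume six derivatives of $f$, a sign condition on $\int f''f^{(4)}\omega$, and a pilot bandwidth matched to unknown constants. They also require $q(x)=\int_{-\infty}^x d\Lambda/C$ to be finite and twice continuously differentiable.

More is known for complete data. Root-$n$ selectors were given by Hall *et al.* (1991), Jones *et al.* (1991) and Chiu (1991). Hall and Marron (1991) found lower bounds for the rate, and Fan and Marron (1992) found the best constant.

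Under censoring alone, Marron and Padgett (1987) studied cross-validation, and Fermanian (1999, 2001) obtained a root-$n$ selector and rate lower bounds for hazard estimation. For censored density estimation, Berg *et al.* (2020, Theorem 4) reach the rate $n^{-1/2}$ when $f$ is band-limited. Their target is the minimizer of the two leading terms of the MISE, whose relative distance from $h_{MISE}$ is in general of order $n^{-2/5}$. Selectors for doubly truncated data were proposed by Moreira and Van Keilegom (2013). The role of the condition $q<\infty$ and of small risk sets in estimating $F$ is discussed by Woodroofe (1985) and Stute and Wang (2008).

Section 2 improves the rate $n^{-5/14}$ to $n^{-1/2}$ in the LTRC model, with the optimal constant, for smoothness above $17/4$. It also replaces the assumptions on $q$ by a sharp condition on the early risk sets, which has no counterpart for complete or merely censored data. A minimax theorem shows that no other selector avoids this restriction. Section 3 contains examples, and the Appendix contains the proofs.

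## 2. Main results

Fix $a<b$, $0<\epsilon<1$ and $9/4<s\le5$. Smoother densities are covered by taking $s=5$. We write $H^s$ for the $L^2$ Sobolev space on the line. The first three assumptions below are in force throughout.

(K) $K$ is a symmetric, continuously differentiable probability density, and $K(z)+|zK'(z)|=O(|z|^{-10})$ as $|z|\to\infty$.

(L) The pilot kernel $L$ is symmetric, compactly supported and four times continuously differentiable, with $\int L=1$ and $\int z^2L=\int z^4L=0$.

($\omega$) $\omega\ge0$ is three times continuously differentiable, with compact support in $(a,b)$.

(C) $C\ge\epsilon$ on $[a,b]$, and $\bar F(b)\ge\epsilon$.

(D) On $(a,b)$, $f$ agrees with a function of $H^s$ norm at most $1/\epsilon$. Moreover $\int f\omega\ge\epsilon$ and $\int (f'')^2\omega\ge\epsilon$.

Let $\mathcal P_s$ be the class of models satisfying (C) and (D). As usual, only small bandwidths are considered: $h_{MISE}$ is any minimizer of $MISE$ on $(0,\bar h]$, where $\bar h$ is a sufficiently small constant depending on the class. In all the results below, the choice of $\bar h$ is immaterial for large $n$.

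Truncation to the left of $a$ is measured by

$$\tau_n=\int_{-\infty}^aE\Big[\frac1{1\vee nC_n(x)}\Big]d\Lambda(x)\asymp\int_{-\infty}^a\frac{d\Lambda}{1+nC};\tag{2.1}$$

see (A.5). Thus $\tau_n\to0$ is just the identifiability condition that $C>0$ $F$-almost everywhere on $(-\infty,a]$. If $q(a)<\infty$, then $\tau_n=O(n^{-1})$.

Let $\mathcal K$ be the distribution function of $K$, and put

$$c_K=\int K^2,\quad d_K=\int z^2K,\quad e_K=\int z^4K,\quad j_K=\int z^2K^2,\quad\psi_K=2\int zK\mathcal K .$$

We work with the conditional survival function $S=\bar F/\bar F(a)$ and density $p=f/\bar F(a)$. Define

$$\theta_1=\int pp''\omega,\qquad\theta_2=\int (p'')^2\omega,\qquad\theta_3=-\int p'''(p''\omega)',$$

with the convention $\theta_3=0$ when $s\le3$. With $\mu=\omega Sp/C$, extended by zero, let

$$V_0=\int\mu,\qquad V_1=\int_a^b\frac SC\Big\{\frac{j_K}2p\,\omega''-\psi_K\Big(\frac{\omega p^2}S\Big)'\Big\}.$$

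Finally, let $h_0=c_0n^{-1/5}$ and

$$c_0=\Big(\frac{c_KV_0}{d_K^2\theta_2}\Big)^{1/5},\qquad c_1=\frac15\Big(\frac{e_K\theta_3}{4d_K\theta_2}+\frac{V_1}{c_KV_0}\Big),\qquad c_2=\frac{2\theta_1}{5d_K\theta_2c_0^2}.$$

For real $y$, denote by $\Xi(y)$ the unique positive root of $x^5+yx^3=1$.

THEOREM 2.1. *Along any sequence of models in $\mathcal P_s$ with $\tau_n\to0$,*

$$h_{MISE}=h_0\,\Xi(5c_2n^{2/5}\tau_n)\{1+o(1)\}.\tag{2.2}$$

*If $n^{2/5}\tau_n\to0$, then*

$$\log\frac{h_{MISE}}{h_0}=-c_1h_0^2-\{c_2+o(1)\}n^{2/5}\tau_n+O(n^{-2(s-2)/5}+n^{-11/20}).\tag{2.3}$$

Two terms reflect the incompleteness of the data. One is the part of $V_1$ containing $\psi_K$, which integrates to zero for complete data. The other is the term in $\tau_n$. It comes from the interaction between the smoothing bias and the error that $\hat F_n$ has accumulated before $a$.

Following the idea of Hall *et al.* (1991), we estimate both $h_0$ and its correction $c_1h_0^2$. Let $\hat S$ be the product-limit survival estimator with the product restricted to $Y_i>a$. Let $w_i$ be the jump of $1-\hat S$ at $Y_i$ if $\delta_i=1$ and $a<Y_i\le b$, and let $w_i=0$ otherwise. For a deterministic pilot bandwidth $g$, put $\hat p=\sum_iw_iL_g(\cdot-Y_i)$ and

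$$\hat\theta_k=\sum_{i\ne j}w_iw_j\int L_g''(x-Y_i)L_g^{(2k-2)}(x-Y_j)\omega(x)\,dx,\qquad k=2,3,$$

$$\tilde V_0=n\sum_iw_i^2\omega(Y_i),\qquad
\hat V_1=\int_a^b\frac1{C_n}\Big\{\frac{j_K}2\hat S\hat p\,\omega''-\psi_K\Big(\omega'\hat p^2+2\omega\hat p\hat p'+\frac{\omega\hat p^3}{\hat S}\Big)\Big\}.$$

The omission of the diagonal in $\hat\theta_k$ goes back to Hall and Marron (1987).

When $T$ and $U$ are dependent, $\tilde V_0$ need not be efficient. To correct it, define

$$\Phi(y)=\int_{-\infty}^y\frac\mu C,\qquad\eta(u,T)=E\{\Phi(Y)-\Phi(u)\mid T,\,Y\ge u\},$$

and $\bar\eta(u)=E\{\eta(u,T)\mid T<u\le Y\}$. Averages over empty sets or null events are taken as zero. We split the sample into halves $I_1$ and $I_2$, as in Schick (1986). Related debiasing methods for LTRC data are developed by Morenz *et al.* (2024).

(a) Using $I_2$ alone, compute $\hat\Phi(y)=n\sum_{Y_i\le y}w_i^2\omega(Y_i)/C_n(Y_i)$, where $n$, $w_i$ and $C_n$ all refer to that half.

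(b) Divide the line into cells of length $n^{-1/3}$. Let $\hat\eta(u,x)$ be the average of $\hat\Phi(Y_j)-\hat\Phi(u)$ over those $j\in I_2$ for which $Y_j\ge u$ and $T_j$ lies in the cell of $x$.

(c) Let $\hat\eta^\circ(u)$ be the average of $\hat\eta(u,T_j)$ over those $j\in I_1$ with $T_j<u\le Y_j$. Put $B_1=\sum_{i\in I_1}\delta_i\{\hat\eta(Y_i,T_i)-\hat\eta^\circ(Y_i)\}$.

Define $B_2$ by exchanging the halves, and let $\hat V_0=\tilde V_0-(B_1+B_2)/n$. Substituting $\hat V_0,\hat V_1,\hat\theta_2,\hat\theta_3$ in $h_0$ and $c_1$ gives the selector

$$\hat h=\hat h_0\exp(-\hat c_1\hat h_0^2).$$

If an estimate is undefined, or if $\hat V_0\wedge\hat\theta_2\le0$, we set $\hat h=n^{-1/5}$.

The next two theorems describe the estimated integrals. Let

$$R_i(u)=I(T_i<u\le Y_i),\qquad M_i(u)=\delta_iI(Y_i\le u)-\int_{-\infty}^uR_i\,d\Lambda,$$

and let $\mathcal A\phi(u)=S(u)\phi(u)-\int_u^b\phi p$. The influence functions are

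$$\begin{aligned}
\varphi_V(O_i)={}&\int_a^b\Big\{\frac{\omega S^2}C(u)-2\int_u^b\mu\Big\}\frac{dM_i(u)}{C(u)}-\{\Phi(Y_i)-\Phi(T_i)-V_0\}\\
&-\int_{-\infty}^b\{\eta(u,T_i)-\bar\eta(u)\}\,dM_i(u),\\
\varphi_\theta(O_i)={}&2\int_a^b\mathcal A[(\omega p'')'']\,\frac{dM_i}C\qquad(s\ge4).
\end{aligned}$$

THEOREM 2.2. *Let $n^{-1/5}\le g=O(n^{-1/9}\log n)$. Uniformly on $\mathcal P_s$, $\hat V_0-V_0=O_p(n^{-1/2})$ and $\hat V_1-V_1=O_p(n^{-1/8})$. For each fixed model in $\mathcal P_s$,*

$$\hat V_0-V_0=n^{-1}\sum_i\varphi_V(O_i)+o_p(n^{-1/2}).$$

THEOREM 2.3. *Let $g\to0$ and*

$$r_n=g^{2(s-2)}+n^{-1/2}g^{-(4-s)_+}+n^{-1}g^{-9/2}.$$

*Uniformly on $\mathcal P_s$, $\hat\theta_2-\theta_2=O_p(r_n)$ and $\hat\theta_3-\theta_3=O_p(g^{-2}r_n)$. Suppose further that*

$$s>17/4,\qquad n^{1/9}g\to\infty,\qquad n^{1/9}g=O(\log n).\tag{2.4}$$

*Then, for each fixed model in $\mathcal P_s$, $\hat\theta_2-\theta_2=n^{-1}\sum_i\varphi_\theta(O_i)+o_p(n^{-1/2})$.*

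We now state the main result. Put $\varphi=(\varphi_V/V_0-\varphi_\theta/\theta_2)/5$ and $\sigma^2=E\varphi^2$.

THEOREM 2.4. *Assume* (2.4), *and fix a model in $\mathcal P_s$ with $\tau_n\to0$.*

(i) *If $\tau_n=o(n^{-2/5})$, then*

$$\log\frac{\hat h}{h_{MISE}}=\frac1n\sum_{i=1}^n\varphi(O_i)+\{c_2+o(1)\}n^{2/5}\tau_n+o_p(n^{-1/2}).$$

(ii) *If $\tau_n=o(n^{-9/10})$, then*

$$\sqrt n\;\frac{\hat h-h_{MISE}}{h_{MISE}}\xrightarrow{d}N(0,\sigma^2).\tag{2.5}$$

(iii) *Suppose $\int ff''\omega\ne0$. Then* (2.5) *holds if and only if $\tau_n=o(n^{-9/10})$. Also, $\hat h/h_{MISE}\to1$ in probability if and only if $\tau_n=o(n^{-2/5})$.*

The variance in (2.5) cannot be reduced. Let $Q$ be the law of $(T,U)$ given $T\le Y$. Take $\alpha\in C_c^\infty(-\infty,b)$ and a bounded function $\beta$ with $\int\beta\,dQ=0$. Let $P_{n,\alpha,\beta}$ be the model in which $\lambda$ and $dQ$ are multiplied by $1+n^{-1/2}\alpha$ and $1+n^{-1/2}\beta$, respectively. In what follows, $h_{MISE}$ is always computed under the model generating the data.

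THEOREM 2.5. *Under the conditions of Theorem* 2.4(ii), *every selector $\tilde h$ satisfies, for every $\kappa>0$,*

$$\sup_J\liminf_{n\to\infty}\max_{(\alpha,\beta)\in J}E_{n,\alpha,\beta}\Big[\kappa\wedge n\Big(\frac{\tilde h}{h_{MISE}}-1\Big)^2\Big]\ge E[\kappa\wedge\sigma^2\mathcal N^2].$$

*Here $J$ runs over finite sets and $\mathcal N$ is standard normal. The limit* (2.5) *holds under every sequence $P_{n,\alpha,\beta}$, so $\hat h$ attains equality.*

The last theorem shows that the thresholds $17/4$, $9/10$ and $2/5$ belong to the problem and not to the selector. Let $\mathcal P_{s,\gamma}$ consist of the models in $\mathcal P_s$ for which

$$F\{x\le a:C(x)\le y\}\le y^\gamma/\epsilon\qquad\text{for all }y>0.$$

We call $\gamma$ the truncation index. Smaller values allow heavier truncation.

THEOREM 2.6. *Let $9/4<s\le5$, $\gamma\ge2/5$ and*

$$\rho=\min\Big\{\frac12,\ \frac{4(s-2)}{4s+1},\ \gamma-\frac25\Big\}.$$

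*With $g=\min\{n^{-2/(4s+1)},n^{-1/9}\}$, we have $\hat h/h_{MISE}-1=O_p(n^{-\rho})$ uniformly on $\mathcal P_{s,\gamma}$. Conversely, if $\epsilon$ is small enough, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{\mathcal P_{s,\gamma}}P\big(|\tilde h/h_{MISE}-1|>cn^{-\rho}\big)>0.$$

In particular, no selector is uniformly consistent in relative error when $\gamma=2/5$. The pilot bandwidth in this theorem uses $s$ but not $\gamma$.

*Remark* 1. Compared with Theorem 2.4 of Sánchez-Sellero *et al.* (1999), the limit (2.5) needs less smoothness of $f$, and needs it only on $(a,b)$. It needs no smoothness or finiteness of $q$, no sign condition and no unknown constant in the pilot bandwidth. In exchange, we use a higher-order pilot kernel and impose an explicit tail bound on $K$, which the Gaussian kernel satisfies. We also require $C\ge\epsilon$ on an interval around the support of $\omega$.

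*Remark* 2. On $\mathcal P_{s,\gamma}$ with small $\epsilon$, neither $F(a)$ nor $\int (f'')^2\omega$ can be estimated faster than $n^{-\gamma/(1+\gamma)}$, as shown at the end of the Appendix. Hence for $9/10<\gamma<1$ and $s>17/4$ the bandwidth has an efficient root-$n$ estimator, although the distribution function and the curvature have no uniformly root-$n$ estimator. The reason is that the poorly determined factor $\bar F(a)^2$ cancels from $c_0$ and $c_1$.

*Remark* 3. The last integral in $\varphi_V$ is orthogonal to all scores, as the proof of Theorem 2.5 shows. Using $\tilde V_0$ in place of $\hat V_0$ therefore raises the limit variance by

$$(5V_0)^{-2}E\int\{\eta(u,T_1)-\bar\eta(u)\}^2R_1(u)\,d\Lambda(u).\tag{2.6}$$

If $T$ and $U$ are independent in the population, (A.11) shows that this is zero, and steps (a)–(c) can be omitted. For complete data,

$$\sigma^2=\frac1{25}\operatorname{Var}\Big\{\frac{\omega(X)}{\int f\omega}-\frac{2(\omega f'')''(X)}{\int (f'')^2\omega}\Big\},$$

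which is the weighted form of the bound of Fan and Marron (1992).

## 3. Examples

In the first two examples $0<a<b$, and the pilot bandwidth satisfies (2.4).

*A model with infinite $q$.* Sánchez-Sellero *et al.* (1999) simulate from $\lambda(x)=(x-1)^2+1$, $x\ge0$, with independent exponential truncation and censoring. Near zero $C(x)\asymp x$, so $q=\infty$ on $(0,\infty)$, and their limit theorem does not cover this model. By (2.1), $\tau_n\asymp n^{-1}\log n$. Theorems 2.4(ii) and 2.5 therefore apply.

*Weibull lifetimes.* Let $\Lambda(x)=x^\gamma$, again with independent exponential $T$ and $U$. If $\gamma\ge1$, then $\tau_n=O(n^{-1}\log n)$. If $\gamma<1$, then $\tau_n\asymp n^{-\gamma}$ and $f''>0$, so $c_2>0$. Thus (2.5) holds exactly when the shape parameter exceeds $9/10$. For $2/5<\gamma<9/10$, the relative error of $\hat h$ is of exact order $n^{2/5-\gamma}$. For $\gamma<2/5$, (2.2) gives $h_{MISE}\asymp n^{-(1-\gamma)/3}$, so even the familiar order $n^{-1/5}$ is lost.

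*Fixed length of follow-up.* Let $U=T+d$ with $d>0$. For a subject at risk at time $u$, $\eta(u,T)=\bar F(u)^{-1}\int_u^{T+d}\bar F\,d\Phi$. If $f>0$ on $[a,b]$ and $T$ has a positive density on $[a-d,b]$, then (2.6) is positive. The correction (a)–(c) is then needed for efficiency.

## Appendix: Proofs

The letter $c$ denotes a positive constant that may change from line to line. Bounds $O$ and $O_p$ are uniform on $\mathcal P_s$ unless a model has been fixed.

From now on, $p$ denotes the extension to the line supplied by (D). Put $t=s-2$ and $v=p''$. By Sobolev embedding, $p$ and $p'$ are bounded, and $p'$ is Hölder continuous of order $3/4$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_{(r)}$ for the $H^r$ norm and $\langle\cdot,\cdot\rangle$ for the duality pairing. Multiplication by $\omega$ is bounded on $H^r$ for $|r|\le3$. If $m_h$ is the Fourier multiplier with symbol $m(h\xi)$, Plancherel's theorem gives, for $r\ge0$,

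$$|m(\xi)|\le c|\xi|^r\quad\Longrightarrow\quad\|m_hv\|_{(l-r)}\le ch^r\|v\|_{(l)}.\tag{A.1}$$

We use the martingale approach to delayed entry of Keiding and Gill (1990). Given $(T_i,U_i)$, a sampled lifetime has hazard $\lambda(u)I(u>T_i)$. Let $\mathcal F_u$ be generated by all the pairs $(T_i,U_i)$ and the failure histories up to $u$. The $M_i$ are orthogonal martingales for this filtration, with $d\langle M_i\rangle=R_i\,d\Lambda$.

Write $R=\sum R_i$, $M=\sum M_i$ and $dN=dM+R\,d\Lambda$. Almost surely there are no tied failures, and $R=nC_n$ at every failure time. Also $ER(u)=nC(u-)$, which equals $nC(u)$ outside a countable set. Since $R/n$ is a difference of empirical distribution functions, the Dvoretzky–Kiefer–Wolfowitz inequality shows that

$$\Omega=\{R\ge n\epsilon/2\text{ on }(a,b]\}$$

has probability $1-O(e^{-cn})$. On $(a,b]$ define

$$\zeta(u)=I\{R(u)\ge n\epsilon/2\}\frac{\hat S(u-)}{S(u)R(u)},\qquad W(u)=\int_a^u\zeta\,dM,\qquad D=SW.$$

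Then $0\le\zeta\le c/n$, the total variation of $W$ is bounded, and $d\langle W\rangle\le c\,du/n$.

Between failures $d(\hat S/S)=(\hat S/S)\,d\Lambda$, and at a failure $\hat S/S$ is multiplied by $1-1/R$. Hence $\hat S/S=1-W$ and $S-\hat S=D$ on $\Omega$. Moreover $dD=S\,dW-Wp\,du$, so Fubini's theorem gives

$$\int\phi\,dD=\int\mathcal A\phi\,dW,\qquad E\Big(\int\phi\,dD\Big)^2\le c\|\phi\|^2/n.\tag{A.2}$$

LEMMA A.1. *Let $\Delta=n\zeta^2RC-1$. Uniformly for almost all $u\in(a,b)$, the quantities $E(n\zeta C-1)^2$, $E\Delta^2$ and $E\Delta$ are $O(n^{-1})$, and*

$$E\big|\Delta(u)+2W(u-)+R(u)/\{nC(u)\}-1\big|=O(n^{-1}).\tag{A.3}$$

*For deterministic $\phi\in L^2(a,b)$,*

$$\int\phi\,dW=n^{-1}\int_a^b\phi\,dM/C+O_p(\|\phi\|/n).\tag{A.4}$$

PROOF. On $\Omega$ we have $n\zeta C=(1-W(u-))nC/R$ and $1+\Delta=(1-W(u-))^2nC/R$. The variables $W(u-)$ and $R/(nC)-1$ are bounded and centred, with variances $O(n^{-1})$. Taylor's formula on $\Omega$, and boundedness off $\Omega$, give the moment bounds and (A.3). The error in (A.4) is $n^{-1}\int\phi C^{-1}(n\zeta C-1)\,dM$, whose second moment is $O(\|\phi\|^2n^{-2})$. □

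The next lemma contains all that is needed about the region to the left of $a$.

LEMMA A.2. *Let $Z(u)=\{1-\hat F_n(u)\}/\bar F(u)$ and $Z=Z(a)$. Then*

$$EZ^2=1+O(\tau_n),\qquad E(Z-1)^2=O(\tau_n),\qquad EZ(Z-1)=\tau_n+O(\tau_n^{3/2}).$$

PROOF. For a binomial $(n,C)$ variable $R$,

$$\frac1{1+nC}\le E\frac1{1\vee R}\le\Big\{E\frac1{(1\vee R)^2}\Big\}^{1/2}\le\frac4{1+nC}.\tag{A.5}$$

The first inequality follows from Jensen's inequality. For the last, use $(1\vee R)^{-2}\le1\wedge6/\{(R+1)(R+2)\}$ and $E\{(R+1)(R+2)\}^{-1}\le(nC)^{-2}$.

For $u\le a$ we have $0\le Z(u)\le1/\epsilon$, and $Z(-\infty)=1$. Between failures $dZ=Z\,d\Lambda$, and at a failure $Z$ is multiplied by $1-1/R$. Compensating the jumps gives

$$EZ(u)^k=1+\int_{-\infty}^uE\{Z(x)^k\pi_k(R(x))\}\,d\Lambda(x),\qquad k=1,2,$$

where $\pi_1(R)=I(R=0)$ and $\pi_2(R)=2I(R=0)+I(R>0)/R$.

Since $0\le\pi_k\le2/(1\vee R)$, we obtain $0\le EZ(u)^k-1\le c\tau_n$, and hence $E(Z(u)-1)^2\le c\tau_n$. By the Cauchy–Schwarz inequality and (A.5), replacing $Z(x)^k$ by one inside the integral costs $O(\tau_n^{3/2})$. Finally, $\pi_2-\pi_1=1/(1\vee R)$. □

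Two deterministic expansions follow. They hold uniformly for $0<h\le1$.

LEMMA A.3. *We have*

$$\frac d{dh}\int(K_h*p-p)^2\omega=d_K^2h^3\Big\{\theta_2+\frac{e_K\theta_3}{4d_K}h^2+O(h^{2t\wedge4})\Big\},$$

$$\frac d{dh}\int(K_h*p-p)p\,\omega=d_Kh\{\theta_1+O(h^2)\}.$$

PROOF. Let $K^*$ be the characteristic function of $K$. Write $K_h*p-p=\frac12d_Kh^2v_1$ and $\partial_hK_h*p=d_Khv_2$. Then $v_j$ is obtained from $v$ by the multiplier $m_j(h\xi)$, where

$$m_1(\xi)=\frac{2\{1-K^*(\xi)\}}{d_K\xi^2},\qquad m_2(\xi)=-\frac{(K^*)'(\xi)}{d_K\xi}.$$

These symbols are bounded, and $m_j(\xi)=1-k_j\xi^2+O(\xi^4)$ with $k_1=e_K/(12d_K)$ and $k_2=e_K/(6d_K)$. The first derivative in the lemma is $d_K^2h^3$ times

$$\theta_2+\sum_{j=1}^2\langle v_j-v,\omega v\rangle+\langle v_1-v,\omega(v_2-v)\rangle.$$

By (A.1), the last term is $O(h^{2t\wedge4})$. If $t\le1$, then $\|v_j-v\|_{(-t)}=O(h^{2t})$. If $t>1$, then $\|v_j-v-k_jh^2v''\|_{(-t)}=O(h^{2t\wedge4})$ and $\langle v'',\omega v\rangle=\theta_3$. This proves the first formula.

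The other derivative is $d_Kh\langle v_2,\omega p\rangle$, and $\|v_2-v\|_{(-2)}=O(h^2)$. □

LEMMA A.4. *Let $\Gamma_h(u)=\int\{\mathcal A[K_h(x-\cdot)](u)\}^2\omega(x)\,dx$. Uniformly in $u\in(a,b)$,*

$$\partial_h\Gamma_h=-\frac{c_KS^2\omega}{h^2}+\frac{j_K}2S^2\omega''-\psi_K(S\omega'p+2S\omega p'+\omega p^2)+O(h^{3/4}).$$

PROOF. By (K) and ($\omega$), replacing the upper limit $b$ in $\mathcal A$ by infinity changes the derivative by $O(h^7)$. We may therefore expand the square of $S(u)K_h(x-u)-J_h(x)$, where $J_h(x)=\int_u^\infty K_h(x-y)p(y)\,dy$.

The first square contributes $S(u)^2h^{-1}\int K(z)^2\omega(u+hz)\,dz$. Its derivative is $S^2\{-c_K\omega h^{-2}+j_K\omega''/2\}+O(h)$.

The cross term is

$$-2S(u)\iint_{w>0}K(z)K(z-w)\,\omega(u+hz)\,p(u+hw)\,dw\,dz.$$

The integrals of $z$ and of $w$ against $K(z)K(z-w)I(w>0)$ are $\psi_K/2$ and $\psi_K$. The derivative is thus $-\psi_KS(\omega'p+2\omega p')+O(h^{3/4})$.

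For the last square, put $z=(x-u)/h$. Then

$$J_h(x)=\int_{-\infty}^zK(w)p(x-hw)\,dw=p(u)\mathcal K(z)+O\{h(1+|z|)\},$$

$$\partial_hJ_h(x)=-h^{-1}zK(z)p(u)-p'(x)\int_{-\infty}^zwK(w)\,dw+O(h^{3/4}).$$

The function $J_h$ is bounded, and $z\mapsto\int_{-\infty}^zwK(w)\,dw$ is integrable by the symmetry of $K$. Consequently

$$2\int\omega J_h\,\partial_hJ_h\,dx=-2\omega(u)p(u)^2\int zK\mathcal K+O(h^{3/4}).$$

Adding the three contributions proves the lemma. □

PROOF OF THEOREM 2.1. On $(a,b]$ we have $d\hat F_n=-\bar F(a)Z\,d\hat S$. The total mass of $\hat F_n$ is at most one. Hence, by (K), for $x$ in the support of $\omega$,

$$\frac{\hat f_h(x)}{\bar F(a)}=Z\Big\{K_h*p(x)+\int_a^bK_h(x-u)\,d(S-\hat S)(u)\Big\}+O(h^9).$$

The remainder has $h$-derivative $O(h^8)$, and both bounds are deterministic. Dropping it changes $MISE'(h)$ by $O(h^7)$. Next replace $S-\hat S$ by $D$. Both have bounded variation and they agree on $\Omega$, so Young's inequality bounds the further change by $O(e^{-cn}h^{-2})$.

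The variable $Z$ is $\mathcal F_a$-measurable. By (A.2), the modified criterion divided by $\bar F(a)^2$ is exactly

$$\begin{aligned}
&EZ^2\int(K_h*p-p)^2\omega+2EZ(Z-1)\int(K_h*p-p)p\,\omega\\
&\qquad+E(Z-1)^2\int p^2\omega+\frac1n\int_a^b\Gamma_h\,\frac\lambda C\,E\{Z^2(1+\Delta)\}\,du.
\end{aligned}$$

Lemmas A.1 and A.2 give $E\{Z^2(1+\Delta)\}=1+O(\tau_n+n^{-1})$, because $|E(Z^2-1)\Delta|\le c(\tau_n/n)^{1/2}$. None of the expectations in the display depends on $h$. Differentiating with Lemmas A.3 and A.4, and using $\lambda=p/S$, we obtain

$$\begin{aligned}
\frac{MISE'(h)}{\bar F(a)^2EZ^2}={}&d_K^2h^3\Big\{\theta_2+\frac{e_K\theta_3}{4d_K}h^2+O(h^{2t\wedge4}+\tau_n)\Big\}\\
&+2d_K\theta_1\tau_nh\,\{1+O(\tau_n^{1/2})\}\\
&-\frac1{nh^2}\{c_KV_0-V_1h^2+O(h^{11/4}+\tau_n+n^{-1})\}.
\end{aligned}\tag{A.6}$$

Both $\theta_2$ and $V_0$ are bounded away from zero. Choose $\bar h$ so that, for $h\le\bar h$ and large $n$, the first and third braces are within a factor two of their leading terms. Then $MISE'$ is negative near zero and positive for $c(n^{-1/5}+\tau_n^{1/2})\le h\le\bar h$. Minimizers therefore exist, tend to zero and solve $MISE'(h)=0$.

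Put $x=h_{MISE}/h_0$ and $y_n=5c_2n^{2/5}\tau_n$. The equation becomes $a_nx^5+b_ny_nx^3=1$ with $a_n,b_n\to1$. Thus $x=a_n^{-1/5}\Xi(a_n^{-3/5}b_ny_n)$. Implicit differentiation gives $\Xi'<0$ and

$$\Big|\frac{y\,\Xi'(y)}{\Xi(y)}\Big|=\frac{|1-\Xi(y)^5|}{3+2\Xi(y)^5}\le\frac12,$$

which proves (2.2).

If $n^{2/5}\tau_n\to0$, then $x\to1$. Move the last line of (A.6) to the other side of the equation and take logarithms. This yields

$$\log x=-c_1h_{MISE}^2-\{c_2+o(1)\}n^{2/5}\tau_n+O(h_0^{2t}+h_0^{11/4}).$$

Replacing $h_{MISE}^2$ by $h_0^2$ costs $O(h_0^2|\log x|)$, which is absorbed in the remainders. This proves (2.3). □

PROOF OF THEOREM 2.2. On $\Omega$,

$$\tilde V_0=n\int\omega S^2\zeta^2\,dN=n\int\omega S^2\zeta^2\,dM+\int\mu(1+\Delta).$$

By Lemma A.1, the martingale term is $n^{-1}\int\omega S^2C^{-2}\,dM+O_p(n^{-1})$. By (A.3), the other term is

$$V_0-2\int\Big(\int_u^b\mu\Big)dW(u)-\frac1n\sum_i\{\Phi(Y_i)-\Phi(T_i)-V_0\}+O_p(n^{-1}).$$

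Together with (A.4), this gives the first two terms of $\varphi_V$.

Consider next the correction. Let $k(u,x)$ be bounded and deterministic, and zero for $u\ge b$. Define $B(k)$ as in step (c), with $k$ in place of $\hat\eta$. Since $\sum_{I_1}R_i\{k(u,T_i)-k^\circ(u)\}=0$,

$$B(k)=\sum_{i\in I_1}\int\{k(u,T_i)-k^\circ(u)\}\,dM_i,\qquad EB(k)^2\le nE\int k(u,T_1)^2R_1\,d\Lambda.\tag{A.7}$$

The map $B$ is linear, and (A.7) applies to $\hat\eta$ conditionally on $I_2$. We have $0\le\hat\eta\le\hat\Phi(b)$, and $\hat\Phi(b)\le c$ on the analogue of $\Omega$ for $I_2$. Thus $B_1=O_p(n^{1/2})$, and likewise for $B_2$. This proves the uniform bound for $\hat V_0$.

Now fix the model. Doob's inequality gives $\sup|W|=O_p(n^{-1/2})$, and also $\sup|C_n-C|=O_p(n^{-1/2})$. With all quantities referring to $I_2$, it follows that

$$\hat\Phi(y)=n^{-1}\int_a^y\omega S^2C^{-3}\,dN+o_p(1)\to\Phi(y)$$

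in probability. The convergence is uniform, by monotonicity and the continuity of $\Phi$. Replacing $\hat\Phi$ by $\Phi$ in $\hat\eta$ therefore makes a uniformly $o_p(1)$ change. Call the result $\tilde\eta$.

For fixed $u$, let

$$\nu_0(x)=P(Y\ge u\mid T=x),\qquad\nu_1(x)=E[\{\Phi(Y)-\Phi(u)\}_+\mid T=x],$$

and let $\hat\nu_0,\hat\nu_1$ be the corresponding cell averages. Then $\eta\nu_0=\nu_1$ and $\tilde\eta\hat\nu_0=\hat\nu_1$, so

$$|\tilde\eta-\eta|\,\nu_0\le\Phi(b)|\hat\nu_0-\nu_0|+|\hat\nu_1-\nu_1|.$$

A partitioning regression estimate on the line is mean-square consistent for every covariate law and every square-integrable response, provided that the mesh tends to zero and $n$ times the mesh tends to infinity (Györfi *et al.* (2002), Theorem 4.2). Also $E\{R_1(u)\mid T_1\}\le\nu_0(T_1)$, and $\Lambda(b)<\infty$. Dominated convergence in $u$ and (A.7) now give $B(\hat\eta)-B(\eta)=o_p(n^{1/2})$.

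Given the risk set at $u$, the values $\eta(u,T_i)$ of its members are independent with mean $\bar\eta(u)$. Hence $\sum_{I_1}\int(\eta^\circ-\bar\eta)\,dM_i$ has second moment at most $\Phi(b)^2\Lambda(b)$. We conclude that

$$B_1=\sum_{i\in I_1}\int\{\eta(u,T_i)-\bar\eta(u)\}\,dM_i+o_p(n^{1/2}).$$

The same argument for $B_2$ completes the expansion of $\hat V_0$.

Finally, take a compact interval in $(a,b)$ containing the support of $\omega$. For small $g$ and on $\Omega$, we have $\hat p=L_g*p+\int L_g(\cdot-u)\,dD(u)$ there. By (A.1) and (A.2), the $H^1$ norm of $\hat p-p$ on this interval is

$$O_p\{g^{s-1}+(ng^3)^{-1/2}\}=O_p(n^{-1/8}).$$

This norm also bounds the supremum norm, up to a constant. Since $\hat S$ and $C_n$ are uniformly root-$n$ consistent, the bound for $\hat V_1$ follows. □

PROOF OF THEOREM 2.3. Let $v_g=L_g*v$ and

$$H_k(u,y)=\int L_g''(x-u)L_g^{(2k-2)}(x-y)\omega(x)\,dx.$$

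For small $g$, this function is supported in $(a,b)^2$. Young's inequality gives $\|H_k\|\le\|L_g''\|_{L^1}\|L_g^{(2k-2)}\|\,\|\omega\|=O(g^{-2k-1/2})$. On $\Omega$ we have $-d\hat S=p\,du+dD$, so

$$\hat\theta_k=\langle v_g^{(2k-4)},\omega v_g\rangle+\int\phi_k\,dD+\iint_{u\ne y}H_k(u,y)\,dD(u)\,dD(y),\tag{A.8}$$

where $\phi_k=L_g''*(\omega v_g^{(2k-4)})+L_g^{(2k-2)}*(\omega v_g)$.

*The deterministic term.* The Fourier transform $L^*$ of $L$ satisfies $|1-L^*(\xi)|\le c(1\wedge|\xi|^6)$ and $|L^*(\xi)|\le c(1+|\xi|)^{-4}$. For $k=2$, (A.1) shows that the error is

$$\langle v_g-v,\omega(v_g+v)\rangle=O(\|v_g-v\|_{(-t)})=O(g^{2t}).$$

For $k=3$ and $t\le1$, the term is $O(\|v_g''\|_{(-t)})=O(g^{2t-2})$. For $k=3$ and $t>1$, the error is

$$\langle v_g''-v'',\omega v_g\rangle+\langle\omega v'',v_g-v\rangle=O(\|v_g-v\|_{(2-t)})=O(g^{2t-2}).$$

*The linear term.* The decay of $L^*$ gives $\|\phi_k\|=O(g^{4-2k-(2-t)_+})$. By (A.2), this term is $O_p(n^{-1/2}\|\phi_k\|)$.

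*The quadratic term.* Substitute $dD=S\,dW-Wp\,du$. The part with two factors $dW$ is a sum of two iterated martingale integrals. Two applications of $d\langle W\rangle\le c\,du/n$ bound its second moment by $c\|H_k\|^2/n^2$. A mixed part has absolute expectation at most

$$c\int_a^b\{EW(y)^2\}^{1/2}\Big\{n^{-1}\int H_k(u,y)^2du\Big\}^{1/2}dy\le c\|H_k\|/n,$$

and the other mixed part is treated symmetrically. The remaining part is bounded by $c\|H_k\|\int W^2$. The quadratic term is therefore $O_p(n^{-1}g^{-2k-1/2})$.

These bounds prove the uniform assertions. Under (2.4), the deterministic error and the quadratic term for $k=2$ are $o_p(n^{-1/2})$. For a fixed model, $\phi_2=2L_g*(\omega v_g)''\to2(\omega v)''$ in $L^2$. The expansion now follows from (A.8), (A.2) and (A.4). □

PROOF OF THEOREM 2.4. For the pilot bandwidths of this theorem and of Theorem 2.6, we have $h_0/g\to0$ and $n^{-1/2}\le r_n\to0$. Theorems 2.2 and 2.3 give

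$$\hat c_1\hat h_0^2-c_1h_0^2=O_p(h_0^2g^{-2}r_n+h_0^2n^{-1/8})=o_p(r_n).$$

Hence, uniformly on $\mathcal P_s$,

$$\log\frac{\hat h}{h_0}+c_1h_0^2=\frac15\Big(\frac{\hat V_0-V_0}{V_0}-\frac{\hat\theta_2-\theta_2}{\theta_2}\Big)+o_p(r_n).\tag{A.9}$$

Under (2.4), $r_n\sim n^{-1/2}$ and the last remainder in (2.3) is $o(n^{-1/2})$. Subtracting (2.3) from (A.9) proves (i). The function $\varphi$ is centred and square integrable, so the central limit theorem gives (ii).

In (iii) we have $c_2\ne0$. Since $\hat h/h_0\to1$ in probability, (2.2) shows that $\hat h/h_{MISE}\to1$ exactly when $n^{2/5}\tau_n\to0$. If (2.5) holds, then (i) therefore applies. It represents $\sqrt n\log(\hat h/h_{MISE})$ as a variable with limit $N(0,\sigma^2)$ plus the deterministic shift $\{c_2+o(1)\}n^{9/10}\tau_n$. This shift must tend to zero. □

PROOF OF THEOREM 2.5. As in Fan and Marron (1992), we reduce the problem to the estimation of $\log c_0$.

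*The submodels.* Let $P_z$ have hazard $\lambda(1+z\alpha)$ and $dQ_z=(1+z\beta)\,dQ$. This is an LTRC model: take the population law of $(T,U)$ proportional to $dQ_z/\bar F_z(T)$. That measure is finite because $\bar F_z/\bar F$ is bounded away from zero. The likelihood ratio of one observation is

$$\{1+z\alpha(Y_1)\}^{\delta_1}\exp\Big(-z\int\alpha R_1\,d\Lambda\Big)\{1+zE(\beta\mid O_1)\}=1+z\dot\ell+O(z^2),$$

uniformly in $O_1$, where $\dot\ell=\int\alpha\,dM_1+E(\beta\mid O_1)$. The paths are thus differentiable in quadratic mean, and their scores form a linear space.

The space $H^s(a,b)$ is an algebra and contains $\lambda$, so $z\mapsto f_z$ is smooth with values in it. Also,

$$C_z(u)=\int I(T\le u\le U)\,e^{-\{\Lambda_z(u)-\Lambda_z(T)\}}\,dQ_z=C(u)\{1+O(z)\}$$

uniformly for $u\le b$. Hence $P_z\in\mathcal P_s$ for small $z$, after reducing $\epsilon$. Moreover $\tau_n(P_z)=O(\tau_n)$, and $c_0$ and $c_1$ change by $O(z)$. By (2.3),

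$$\log\frac{h_{MISE}(P_{n,\alpha,\beta})}{h_{MISE}(P)}=\log\frac{c_0(P_{n,\alpha,\beta})}{c_0(P)}+o(n^{-1/2}).\tag{A.10}$$

*The function $\varphi$ is a gradient of $\log c_0$.* Dots denote derivatives at $z=0$. We have $\dot C(u)=E\{R_1(u)\dot\ell\}$ almost everywhere, and $\dot p(u)=p(u)\{\alpha(u)-\int_a^u\alpha\,d\Lambda\}$. Therefore

$$\dot V_0=\int\mu(u)\Big\{\alpha(u)-2\int_a^u\alpha\,d\Lambda-\frac{\dot C}C(u)\Big\}du,\qquad\dot\theta_2=2\int_a^b\mathcal A[(\omega p'')'']\,\alpha\,d\Lambda.$$

Martingale integrals have mean zero given $(T_1,U_1)$. Thus

$$E\Big[\dot\ell\int k(u,T_1)\,dM_1\Big]=\int E\{k(u,T_1)R_1(u)\}\,\alpha\,d\Lambda.$$

The right side vanishes for $k=\eta-\bar\eta$. Applying the identity to the other integrals gives $\dot V_0=E\varphi_V\dot\ell$ and $\dot\theta_2=E\varphi_\theta\dot\ell$.

*The function $\varphi$ lies in the closure of the scores.* Since $C_c^\infty(-\infty,b)$ is dense in $L^2((-\infty,b),C\,d\Lambda)$, the martingale integrals with deterministic integrands lie in this closure. It remains to treat

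$$\Phi(Y_1)-\Phi(T_1)-V_0+\int\eta(u,T_1)\,dM_1(u).$$

We claim that this equals $E(\beta^*\mid O_1)$ for the bounded function

$$\beta^*(T,U)=\int_T^U\{d\Phi(u)-\eta(u,T)\,d\Lambda(u)\}-V_0 .$$

The claim also implies $E\beta^*=0$. It is immediate when $\delta_1=0$ or $Y_1\ge b$.

For the remaining case, fix $T$ and put $G(u)=Q(U\ge u\mid T)$. In the sampled population, $X$ and $U$ are independent given $T$. Hence, for $T<y\le b$,

$$G(y)\eta(y,T)=\bar F(y)^{-1}\int_y^b\bar FG\,d\Phi.\tag{A.11}$$

It follows that $d(G\eta)=G\eta\,d\Lambda-G\,d\Phi$, and so

$$E(\beta^*\mid T,Y=y,\delta=1)=\beta^*(T,y)+\frac1{G(y)}\int_y^bG\,(d\Phi-\eta\,d\Lambda)=\beta^*(T,y)+\eta(y,T).$$

This proves the claim. Thus $\varphi$ is the efficient influence function of $\log c_0$.

*Conclusion.* We use the local asymptotic minimax theorem (van der Vaart (1998), Theorem 25.21). It concerns a functional that is differentiable relative to a linear tangent set, with efficient influence function $\varphi$. For any estimator and any symmetric bowl-shaped loss, the supremum over finite sets of paths of the limit inferior of the maximal normalized risk is at least the expected loss under $N(0,E\varphi^2)$.

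Apply this with the loss $\kappa\wedge x^2$ to the estimator $\log c_0(P)+\log\{\tilde h/h_{MISE}(P)\}$. The asserted bound follows from (A.10), the uniform continuity of the loss, and

$$\sup_y|\kappa\wedge n(e^y-1)^2-\kappa\wedge ny^2|\to0.$$

Under $P_{n,\alpha,\beta}$, Le Cam's third lemma shifts the limit of $\sqrt n\log\{\hat h/h_{MISE}(P)\}$ by $E\varphi\dot\ell$. By (A.10), the target moves by the same amount. Hence (2.5) persists. □

PROOF OF THEOREM 2.6. Let $\gamma'=\min(\gamma,19/20)$. By (2.1) and Fubini's theorem, uniformly on $\mathcal P_{s,\gamma}$,

$$\tau_n\le c\int_0^\infty y^{\gamma'}\frac{n\,dy}{(1+ny)^2}=O(n^{-\gamma'}).$$

The stated pilot bandwidth gives $r_n=O(n^{-1/2}+n^{-4t/(4s+1)})$. Also $2t/5>4t/(4s+1)$, since $s>9/4$. The upper bound follows from (A.9) and (2.3), or from (A.9) and (2.2) when $\gamma=2/5$.

For the lower bound we treat the three possible values of $\rho$ in turn. Let $P^\gamma$ be the model with $U=\infty$ and $F(x)=(1+e^{b+2-x})^{-1}$, in which $T$ has population distribution function $(1+e^{-x/\gamma})^{-1}$. For $x\le b$ we have $C(x)\asymp e^{x/\gamma}$, $\lambda(x)\asymp e^x$ and $f''(x)>0$. Thus $c_2>0$. For small $\epsilon$, the model $P^\gamma$ satisfies the conditions of $\mathcal P_{5,\gamma}\subset\mathcal P_{s,\gamma}$ with room to spare, so its perturbations below belong to the class for large $n$.

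*The exponent $1/2$.* Apply Theorem 2.5 at $P^{\gamma\vee1}$, with smoothness $5$ and $\kappa=1$. Here $\sigma>0$, because $\varphi=1/5$ on the event $T>b$, which has positive probability. The bound follows from $1\wedge x^2\le c^2+I(|x|>c)$.

For the other two exponents we use a testing argument. Suppose that a sample law and a mixture of sample laws are within total variation $1/2$, and that the values of $\log h_{MISE}$ on the two sides are separated by $cn^{-\rho}$. Then any selector has relative error at least a constant times $n^{-\rho}$, with probability at least $1/4$, under one of the models involved.

*The exponent $\gamma-2/5$, for $2/5\le\gamma<9/10$.* Let $\chi$ be a smooth nonincreasing function, equal to one near $-\infty$ and to zero near $+\infty$. Put $\chi_n(x)=\chi(x+\gamma\log n)$. Translate $\chi$ so that, under $P^\gamma$, $nC\le1$ on the support of $\chi_n$. Then $\int\chi_n\,d\Lambda\asymp n^{-\gamma}$.

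Let $P_n^\gamma$ have hazard $\lambda(1+\chi_n)$ and the same $Q$ as $P^\gamma$. Couple the two models by adding an independent cause of failure with hazard $\lambda\chi_n$. The two samples differ with probability at most

$$n\int\chi_nC\,d\Lambda=O(n^{-\gamma}).\tag{A.12}$$

On $[a,b]$, the functions $S$ and $p$ are unchanged. The function $C$ can only decrease, and its relative change is uniformly $O(n^{-\gamma})$. Hence $c_0,c_1,c_2$ change by $O(n^{-\gamma})$.

On the other hand, $E(1\vee R)^{-1}$ is decreasing in $C$. By (A.5), it is at least $1/2$ on the support of $\chi_n$. Therefore

$$\tau_n(P_n^\gamma)-\tau_n(P^\gamma)\ge\tfrac12\int\chi_n\,d\Lambda\ge cn^{-\gamma},$$

while both values of $\tau_n$ are $O(n^{-\gamma})$. If $\gamma>2/5$, formula (2.3) with $s=5$ separates the logarithms of the two optimal bandwidths by $cn^{2/5-\gamma}$. If $\gamma=2/5$, the same conclusion follows from (2.2) and $\Xi'<0$. The densities used here have uniformly bounded derivatives of each order on the whole line, so global smoothness does not remove this obstruction.

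*The exponent $4t/(4s+1)$, for $s<17/4$.* We adapt the random perturbation argument of Bickel and Ritov (1988) and Hall and Marron (1991). Take $T=a-1$, $U=\infty$ and $f_0(x)=e^{-(x-a+1)}I(x>a-1)$. The data are then complete, and $\tau_n=O(n^{-1})$.

Let $\Psi\in C_c^\infty(0,1)$ be nonzero with $\int\Psi=0$, and put $m=n^{2/(4s+1)}$. For signs $\varsigma_j=\pm1$ and a small constant $\kappa>0$, define

$$f_\varsigma(x)=f_0(x)+\kappa m^{-s}\sum_j\varsigma_j\Psi(mx-j).$$

The sum runs over the bumps contained in a fixed interval on which $\omega$ is bounded away from zero. For integers $r\ge-1$, and by interpolation for real $r\ge-1$, we have $\|f_\varsigma-f_0\|_{(r)}=O(m^{r-s})$. These models therefore belong to $\mathcal P_{s,\gamma}$ for small $\epsilon$ and large $n$.

They share the value $\bar F(a)$. For each of them,

$$\bar F(a)^2V_0=\int f_\varsigma\omega,\qquad\bar F(a)^2V_1=\frac{j_K}2\int f_\varsigma\omega''.$$

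Thus $V_0$ and $V_1$ differ from their values at $f_0$ by $O(m^{-s-1})=o(m^{-2t})$. The change in $\theta_2$ consists of a positive quadratic part of exact order $m^{-2t}$ and a linear part $O(m^{-s-1})$. The change in $\theta_3$ is $O(m^{2-2t}+m^{1-s})=O(m^{2-2t})$. Since $h_0m\to0$, (2.3) gives, uniformly in $\varsigma$,

$$\log h_{MISE}(f_0)-\log h_{MISE}(f_\varsigma)\ge cm^{-2t}=cn^{-4t/(4s+1)}.$$

Let $a_j=\kappa^2m^{-2s}\int\Psi(mx-j)^2/f_0(x)\,dx$, and let $\varsigma,\varsigma'$ be independent vectors of uniform signs. The likelihood ratio of the uniform mixture has second moment, under $f_0$,

$$E\Big(1+\sum_j\varsigma_j\varsigma_j'a_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_ja_j^2\Big)\le\exp(c\kappa^4).$$

For small $\kappa$, the total variation distance is at most $1/2$. This completes the proof. □

To verify Remark 2, repeat the construction of $P_n^\gamma$ with $\chi_n(x)=\chi\{x+\gamma(1+\gamma)^{-1}\log n\}$. After a translation of $\chi$, the left side of (A.12) is at most $1/2$. The value $\bar F(a)$ changes by an amount of exact order $n^{-\gamma/(1+\gamma)}$. So does $\int (f'')^2\omega=\bar F(a)^2\theta_2$, since $\theta_2$ is unchanged.
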